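\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Improved Boosted DC Algorithm for Nonsmooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Qi and Zeng proved that their improved boosted difference of convex functions algorithm (IBDCA) converges to a critical point when the objective is subanalytic. We give a shorter proof. The distance from the iterates to a cluster point, truncated at a fixed radius, satisfies a telescoping inequality whether or not the iterates are near that point. Summing it gives convergence and an error bound at once. The proof needs no covering of the cluster set, no induction to keep the iterates in a ball, no comparison of consecutive steps and no Cauchy criterion. It applies to every function with the Kurdyka--\L{}ojasiewicz property. We also recover the convergence rates, with a smaller ratio in the linear case and a corrected constant in the sublinear case.
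\end{abstract}

\section{Introduction}

We consider the difference of convex (DC) program
\begin{equation}\label{eq:P}
\min_{x\in\mathbb R^m}\ \phi(x):=g(x)-h(x),
\end{equation}
where $g,h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ are proper and convex, $h$ is smooth and $g$ need not be. We use the convention $(+\infty)-(+\infty)=+\infty$.

The DC algorithm (DCA) \cite{PL} linearizes $h$ at the current point $x^k$ and moves to the minimizer $y^k$ of the resulting convex model. The boosted DCA \cite{AFV,AV} adds a line search along $d^k=y^k-x^k$. If $g$ is nonsmooth, $\phi$ may increase beyond $y^k$ in this direction, which led to the non-monotone search of \cite{FSS}. The IBDCA of Li, Qi and Zeng \cite{LQZ} stays monotone by accepting a longer step only when it is at least as good as $y^k$. Their main theorem \cite[Theorem 10]{LQZ} states that the whole sequence converges if the step sizes are bounded and $\phi$ is subanalytic, coercive and continuous on its closed domain. Rates are given in \cite[Theorem 11]{LQZ}.

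Their proof uses the Kurdyka--\L{}ojasiewicz (K-\L{}) inequality in the manner of Attouch and Bolte \cite{AB}; see \cite{LHP} for the DCA. Such proofs must overcome two obstacles. First, the K-\L{} inequality is local. One therefore either makes it uniform by a finite cover of the cluster set \cite{LQZ}, or shows by induction that the iterates are trapped near one cluster point \cite{ABS,BMMN}. Second, the inequality controls the objective gap after a step, while telescoping needs the gap before it. The usual remedy is to estimate $\|d^{k+1}\|^2/\|d^k\|$ and separate the two steps by the arithmetic--geometric mean inequality. Finite length and the Cauchy criterion then give convergence. The most concise general treatment we know, by Lewis and Tian \cite[Theorems 5.4 and 6.5]{LT}, uses the cover, the two-step estimate and the Cauchy criterion.

The aim of this paper is to dispense with these devices. The main observation is that
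\[
\delta_k=\min\{\|x^k-x^*\|,\epsilon\}
\]
can decrease only in a step that ends within distance $\epsilon$ of the cluster point $x^*$, and the K-\L{} inequality is available for such steps. Since $\liminf_k\delta_k=0$, a bound on the total future decrease of $\delta_k$ is a bound on $\delta_k$ itself. This removes the first obstacle and yields the error bound directly. For the second obstacle, it is enough to note that one of two summands is at least half of their sum.

Several ingredients have precedents. Bounding one step by the decrease of a function of the objective is \L{}ojasiewicz's idea, brought to descent methods by Absil, Mahony and Andrews \cite{AMA}. Our error bound has the same form as the one following Theorem 5.4 in \cite{LT}. Our splitting into halves is related to the case distinction in the rate proofs of \cite{AB,BMMN}. The closest work is \cite[Section 5.5]{ADMM}, on a different algorithm. There the two-step estimate is avoided for power-type K-\L{} inequalities by absorbing the squared step into the \L{}ojasiewicz estimate, and a trapping argument follows. We use the same absorption for the sublinear rate. What we claim as new, to our knowledge, is the proof of Theorem~\ref{thm:main}, in particular the summation of the truncated distance.

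Section~\ref{sec:pre} fixes the notation and assumptions. Section~\ref{sec:alg} states the IBDCA and proves its basic properties. Section~\ref{sec:KL} proves global convergence and the rates. Section~\ref{sec:app} checks the hypotheses for an imaging model, and Section~\ref{sec:end} concludes. No result of \cite{LQZ} is used. Beyond textbook facts, we quote only the \L{}ojasiewicz inequality for subanalytic functions, which \cite{LQZ} quotes as well.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for an open ball and $\dom f=\{x:f(x)<+\infty\}$.

\subsection{Basic facts from convex analysis}

The symbol $\partial f$ denotes the limiting subdifferential. For convex $f$ it is the usual subdifferential, and adding a $C^1$ function to $f$ shifts it by the gradient \cite[Proposition 8.12 and Exercise 8.8(c)]{RW}. A function $f$ is strongly convex with modulus $\rho>0$ if $f-\frac\rho2\|\cdot\|^2$ is convex. In that case
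\begin{equation}\label{eq:sc}
f(z)\ge f(x)+\langle v,z-x\rangle+\tfrac\rho2\|z-x\|^2\qquad\text{for all } z\in\mathbb R^m,\ v\in\partial f(x).
\end{equation}
If $f$ is also proper and lower semicontinuous, it has a unique minimizer.

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}\label{as:1}
The functions $g$ and $h$ are strongly convex with modulus $\rho>0$, and $g$ is lower semicontinuous.
\end{assumption}

\begin{assumption}\label{as:2}
On an open set containing $\dom g$, the gradient $\nabla h$ exists and is locally Lipschitz. The function $\phi$ is bounded below.
\end{assumption}

Thus $\dom\phi=\dom g$, and $\partial\phi(x)=\partial g(x)-\nabla h(x)$ on this set. A point $x$ is \emph{critical} if $0\in\partial\phi(x)$, that is, if $\nabla h(x)\in\partial g(x)$.

\begin{remark}
These are Assumptions 1 and 3 of \cite{LQZ}. Lower semicontinuity of $g$ is tacit there, and it follows from the hypotheses of their main theorem, under which $g=\phi+h$ is continuous on its closed domain. Their Assumption 2, on directional derivatives, is not needed.
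\end{remark}

\section{The Monotone Boosted DC Algorithm}\label{sec:alg}

This section recalls the method and its descent properties. The arguments are standard (compare \cite[Proposition 4 and Theorem 7]{LQZ}) and are included for completeness.

\subsection{Statement of IBDCA}

\begin{algo}[IBDCA, {\cite[Algorithm 4]{LQZ}}]
Fix $0<\beta<1$ and $x^0\in\dom g$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $y^k$ minimize $g-\langle\nabla h(x^k),\cdot\rangle$, and put $d^k=y^k-x^k$. If $d^k=0$, return $x^k$.
\item Choose $\alpha_k>0$ and a trial value $\lambda_k>0$. Multiply $\lambda_k$ by $\beta$ until $\lambda_k\le1$ or
\[
\phi(x^k+\lambda_kd^k)\le\min\bigl\{\phi(y^k),\ \phi(x^k)-\alpha_k\lambda_k\|d^k\|^2\bigr\}.
\]
If $\lambda_k\le 1$, reset $\lambda_k=1$.
\item Put $x^{k+1}=x^k+\lambda_kd^k$.
\end{enumerate}
\end{algo}

Requiring $x^0\in\dom g$ loses nothing, since any other admissible start gives $x^1\in\dom g$. As in \cite[Theorem 10]{LQZ}, we assume from now on that the accepted step sizes are bounded by some $\bar\lambda>1$. All that we use about the line search is then
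\begin{equation}\label{eq:ls}
1\le\lambda_k\le\bar\lambda\qquad\text{and}\qquad\phi(x^{k+1})\le\phi(y^k).
\end{equation}

\subsection{Basic properties}

\begin{proposition}\label{prop:descent}
At every iteration,
\begin{equation}\label{eq:descent}
\nabla h(x^k)\in\partial g(y^k)\qquad\text{and}\qquad\phi(y^k)\le\phi(x^k)-\rho\|d^k\|^2 .
\end{equation}
In particular, a point returned by the IBDCA is critical.
\end{proposition}

\begin{proof}
The inclusion is the optimality condition for $y^k$. The inequality is the sum of the following two instances of \eqref{eq:sc}:
\begin{align*}
g(x^k)&\ge g(y^k)-\langle\nabla h(x^k),d^k\rangle+\tfrac\rho2\|d^k\|^2,\\
h(y^k)&\ge h(x^k)+\langle\nabla h(x^k),d^k\rangle+\tfrac\rho2\|d^k\|^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:basic}
Let $\{x^k\}$ be an infinite sequence generated by the IBDCA.
\begin{enumerate}
\item The values $\phi(x^k)$ decrease strictly to a finite limit $\phi^*$, and both $\sum_k\|d^k\|^2$ and $\sum_k\|x^{k+1}-x^k\|^2$ are finite.
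\item Every cluster point $x^*\in\dom\phi$ is critical and satisfies $\phi(x^*)=\phi^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:ls} and \eqref{eq:descent}, $0<\rho\|d^k\|^2\le\phi(x^k)-\phi(x^{k+1})$. Since $\phi$ is bounded below, summation gives the first assertion. The same two relations give $\phi(y^k)\to\phi^*$.

Along a subsequence with $x^k\to x^*$ we have $y^k\to x^*$, and hence $g(y^k)\to\phi^*+h(x^*)$. Passing to the limit in $g(z)\ge g(y^k)+\langle\nabla h(x^k),z-y^k\rangle$ yields
\[
g(z)\ge\phi^*+h(x^*)+\langle\nabla h(x^*),z-x^*\rangle\qquad\text{for all }z.
\]
Taking $z=x^*$ gives $g(x^*)\ge\phi^*+h(x^*)$, and lower semicontinuity gives the reverse inequality. So $\phi(x^*)=\phi^*$, and the display says that $\nabla h(x^*)\in\partial g(x^*)$.
\end{proof}

\section{Global Convergence under the Kurdyka--\L{}ojasiewicz Inequality}\label{sec:KL}

We first recall the K-\L{} inequality and the theorem that supplies it for subanalytic functions.

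\begin{definition}
A function $f$ satisfies the \emph{K-\L{} inequality} at $x^*\in\dom f$ if there are $\eta>0$, a neighborhood $U$ of $x^*$ and a continuous concave function $\psi$ on $[0,\eta[$, with $\psi(0)=0$ and with a continuous positive derivative on $]0,\eta[$, such that
\[
\psi'\bigl(f(x)-f(x^*)\bigr)\dist\bigl(0,\partial f(x)\bigr)\ge1
\]
for all $x\in U$ with $0<f(x)-f(x^*)<\eta$. If $\psi'(t)=Kt^{-\theta}$ with $K>0$ and $\theta\in[0,1[$, we say that it holds with \emph{exponent} $\theta$ and \emph{constant} $K$.
\end{definition}

A function is \emph{subanalytic} if its graph is locally the projection of a bounded semianalytic set. This notion enters only through the next result.

\begin{theorem}[{Bolte, Daniilidis and Lewis \cite[Theorem 3.1]{BDL}}]\label{thm:BDL}
Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on its domain. At each critical point, $f$ satisfies the K-\L{} inequality with some exponent $\theta\in[0,1[$ and some constant $K>0$.
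\end{theorem}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be an infinite sequence generated by the IBDCA, and let $\phi$ satisfy the K-\L{} inequality at a cluster point $x^*\in\dom\phi$. Then $x^k\to x^*$. More precisely, let $L>0$ be a Lipschitz constant of $\nabla h$ near $x^*$, and put
\[
r_k=\phi(x^k)-\phi(x^*),\qquad w(t)=L\psi'(t/2)+\sqrt{2\rho/t}.
\]
Then, for all large $k$,
\begin{equation}\label{eq:error}
\|x^k-x^*\|\le\frac{\bar\lambda}{\rho}\int_0^{r_k}w(t)\,dt=\frac{2\bar\lambda}{\rho}\Bigl(L\psi(r_k/2)+\sqrt{2\rho r_k}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\epsilon>0$ so that $\mathbb B(x^*,2\epsilon)\subset U$ and $\nabla h$ is $L$-Lipschitz on this ball. By Theorem~\ref{thm:basic}, $r_k$ decreases strictly to $0$ and $d^k\to0$. We consider only $k$ so large that $r_k<\eta$ and $\bar\lambda\|d^k\|<\epsilon$ from then on. Put $\delta_k=\min\{\|x^k-x^*\|,\epsilon\}$. We claim that
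\begin{equation}\label{eq:claim}
\delta_k-\delta_{k+1}\le\frac{\bar\lambda}{\rho}\int_{r_{k+1}}^{r_k}w(t)\,dt .
\end{equation}

If $\delta_{k+1}=\epsilon$, the left side is at most $0$. Otherwise $\delta_{k+1}=\|x^{k+1}-x^*\|<\epsilon$. Then the left side is at most $\bar\lambda\|d^k\|$, and $x^k,y^k\in\mathbb B(x^*,2\epsilon)$. By \eqref{eq:descent}, the vector $\nabla h(x^k)-\nabla h(y^k)$, of norm at most $L\|d^k\|$, belongs to $\partial\phi(y^k)$. Since $r_{k+1}\le\phi(y^k)-\phi(x^*)\le r_k$ and $\psi'$ is nonincreasing, the K-\L{} inequality at $y^k$ gives
\begin{equation}\label{eq:KLk}
L\psi'(r_{k+1})\ge1/\|d^k\| .
\end{equation}
Let $s_k=r_{k+1}+\rho\|d^k\|^2$, so that $s_k\le r_k$ by \eqref{eq:ls} and \eqref{eq:descent}. Either $s_k/2\le r_{k+1}$ or $s_k/2\le\rho\|d^k\|^2$. Accordingly, the first or the second term of $w(s_k)$ is at least $1/\|d^k\|$. As $w$ is positive and decreasing,
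\begin{equation}\label{eq:step}
\int_{r_{k+1}}^{r_k}w(t)\,dt\ge(s_k-r_{k+1})\,w(s_k)\ge\rho\|d^k\| ,
\end{equation}
which proves \eqref{eq:claim}.

Summing \eqref{eq:claim} gives $\delta_k\le\delta_n+(\bar\lambda/\rho)\int_0^{r_k}w$ for all $n>k$. Since $x^*$ is a cluster point, $\liminf_n\delta_n=0$, and therefore
\[
\delta_k\le\frac{\bar\lambda}{\rho}\int_0^{r_k}w(t)\,dt\longrightarrow0 .
\]
Hence $\delta_k=\|x^k-x^*\|$ for all large $k$, and both assertions follow.
\end{proof}

\begin{remark}\label{rem:length}
Once $x^k\to x^*$ is known, \eqref{eq:KLk} and \eqref{eq:step} hold for all large $k$. Summing \eqref{eq:step} shows that $\sum_k\|d^k\|<\infty$, so the sequence has finite length.
\end{remark}

The main theorem of \cite{LQZ} is a special case. If the algorithm stops, we regard $\{x^k\}$ as constant from then on, with $d^k=0$.

\begin{corollary}[{\cite[Theorem 10]{LQZ}}]\label{cor:main}
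Let $\phi$ be subanalytic, with closed domain, and continuous on its domain. If $\phi$ is coercive, or more generally if $\{x^k\}$ has a cluster point, then $\{x^k\}$ converges to a critical point of \eqref{eq:P}.
\end{corollary}

\begin{proof}
A finite run is covered by Proposition~\ref{prop:descent}. If $\phi$ is coercive, the iterates lie in a bounded sublevel set and so have a cluster point. Any cluster point lies in the closed set $\dom\phi$ and is critical by Theorem~\ref{thm:basic}. Now apply Theorems~\ref{thm:BDL} and~\ref{thm:main}.
\end{proof}

Next we derive the rates of \cite[Theorem 11]{LQZ}.

\begin{theorem}\label{thm:rates}
In the setting of Corollary~\ref{cor:main}, let $x^*$ be the limit of $\{x^k\}$. Let the K-\L{} inequality hold at $x^*$ with exponent $\theta$ and constant $K$, and let $L$ be as in Theorem~\ref{thm:main}. For $\theta>0$ put $\gamma=1+\frac{(KL)^{1/\theta}}{(1-\theta)\rho}$.
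\begin{enumerate}
\item If $\theta=0$, the algorithm stops after finitely many iterations.
\item If $\theta\in\,]0,\frac12]$, then $\|x^k-x^*\|=O(q^k)$, where $q=\sqrt{\frac{\gamma-1}{\gamma+1}}<\frac{\gamma}{1+\gamma}$.
\item If $\theta\in\,]\frac12,1[$ and $p=\frac{1-\theta}{2\theta-1}$, then $\limsup_{k}k^p\|x^k-x^*\|\le\bar\lambda\,p^p(\gamma-1)^{1+p}$.
\end{enumerate}
Moreover, if $K$ is taken large enough, then in cases 2 and 3, respectively, the bounds stated in \cite{LQZ} hold for every $k\ge1$:
\begin{align}
\|x^k-x^*\|&\le c_1\Bigl(\frac{\gamma}{1+\gamma}\Bigr)^k, & c_1&=\bar\lambda\sum_{j\ge0}\|d^j\|,\label{eq:lin}\\
\|x^k-x^*\|&\le c_2\,k^{-p}, & c_2&=\bar\lambda(\gamma p)^p.\label{eq:sub}
\end{align}
\end{theorem}

\begin{proof}
For assertions 1--3 we may assume that the run is infinite. By Remark~\ref{rem:length} and \eqref{eq:KLk},
\begin{equation}\label{eq:power}
r_{k+1}^{\theta}\le KL\|d^k\|\qquad\text{for all large }k.
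\end{equation}
If $\theta=0$, this contradicts $d^k\to0$.

Let $0<\theta\le\frac12$. For large $k$,
\[
r_{k+1}\le\bigl(KL\|d^k\|\bigr)^{1/\theta}\le\frac{\gamma-1}{2}\,\rho\|d^k\|^2\le\frac{\gamma-1}{2}\,(r_k-r_{k+1}).
\]
The middle inequality is an equality if $\theta=\frac12$, and follows from $d^k\to0$ if $\theta<\frac12$. Thus $r_{k+1}\le q^2r_k$, and \eqref{eq:error} gives $\|x^k-x^*\|=O(\sqrt{r_k})=O(q^k)$.

Let $\theta>\frac12$ and fix $C>KL$. With $s_k$ as before, \eqref{eq:power} gives $s_k^\theta\le r_{k+1}^\theta+\rho^\theta\|d^k\|^{2\theta}\le C\|d^k\|$ for all $k$ from some index $k_1$ on. So $1/\|d^k\|\le Ct^{-\theta}$ on the interval $[r_{k+1},s_k]$, which has length $\rho\|d^k\|^2$. Integrating this inequality and its square, we get
\[
\rho\|d^k\|\le C\int_{r_{k+1}}^{r_k}t^{-\theta}\,dt,\qquad \rho\le C^2\int_{r_{k+1}}^{r_k}t^{-2\theta}\,dt .
\]
Sum the first from $k$ to $\infty$ and the second from $k_1$ to $k-1$:
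\[
\|x^k-x^*\|\le\frac{\bar\lambda C}{(1-\theta)\rho}\,r_k^{1-\theta},\qquad \rho(k-k_1)\le\frac{C^2}{2\theta-1}\,r_k^{1-2\theta}.
\]
Eliminating $r_k$, and letting first $k\to\infty$ and then $C\downarrow KL$, we obtain
\[
\limsup_{k}k^p\|x^k-x^*\|\le\frac{\bar\lambda KL}{(1-\theta)\rho}\Bigl(\frac{K^2L^2}{(2\theta-1)\rho}\Bigr)^p=\bar\lambda\,p^p(\gamma-1)^{1+p}.
\]

Finally, the K-\L{} inequality remains true when $K$ is increased, and $\gamma\to\infty$ as $K\to\infty$. Hence \eqref{eq:sub} follows from assertion 3. By assertion 2, \eqref{eq:lin} holds for all large $k$, and increasing $K$ preserves this. Apart from the trivial case $d^0=0$, each of the finitely many remaining $k\ge1$ satisfies $\|x^k-x^*\|\le\bar\lambda\sum_{j\ge k}\|d^j\|<c_1$. So \eqref{eq:lin} holds for these $k$ too, once $\gamma/(1+\gamma)$ is close enough to $1$.
\end{proof}

The next example shows that \eqref{eq:sub} can fail, even for large $k$, if $K$ is an arbitrary K-\L{} constant. Assertion 3 is the correct statement in that case.

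\begin{example}
On $\mathbb R$, let $g(u)=\frac14u^4+\frac\rho2u^2$ and $h(u)=\frac\rho2u^2$. At the minimizer $0$ we may take $\theta=\frac34$, $K=4^{-3/4}$ and $L=\rho$, so that $p=\frac12$ and $\gamma=1+\rho^{1/3}$. With trial steps $\lambda_k=1$ and a positive starting point, the iterates $u_k$ satisfy $u_k=u_{k+1}+u_{k+1}^3/\rho$. Hence $u_k\downarrow0$ and $u_{k+1}^{-2}-u_k^{-2}\to2/\rho$, which gives
\[
\sqrt k\,u_k\to\sqrt{\rho/2}=p^p(\gamma-1)^{1+p}.
\]
Thus the bound in assertion 3 is attained up to the factor $\bar\lambda$, which here may be any number above $1$. For $\rho=1000$ and $\bar\lambda=2$ the limit is $\sqrt{500}$, whereas $c_2=\sqrt{22}$.
\end{example}

\section{Application to Image Restoration}\label{sec:app}

The IBDCA is applied in \cite{LQZ} to the Cauchy noise removal model
\[
\phi(u)=\mathrm{TV}(u)+\frac\mu2\sum_{i=1}^m\log\bigl(\nu^2+(u_i-f_i)^2\bigr),
\]
where $\mathrm{TV}$ is the discrete total variation, $f$ is the observed image and $\mu,\nu>0$. The decomposition used there is $g=\mathrm{TV}+\frac c2\|\cdot\|^2$ and $h=g-\phi$, with $c>\mu/\nu^2$. The function $h$ is real analytic, and its Hessian is diagonal with entries at least $\rho:=c-\mu/\nu^2$. The function $\phi$ is continuous and coercive. It is subanalytic, being the sum of a continuous semialgebraic function and an analytic one. So Assumptions~\ref{as:1} and~\ref{as:2} hold, and Corollary~\ref{cor:main} and Theorem~\ref{thm:rates} apply from every starting image.

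\section{Conclusion}\label{sec:end}

Global convergence of the IBDCA follows by summing one inequality, \eqref{eq:claim}, for the truncated distance to a cluster point. The argument needs the K-\L{} inequality only at that point, and the function $\psi$ need not be a power. It therefore also covers general K-\L{} functions, a case raised in the conclusion of \cite{LQZ}. Since the line search enters only through \eqref{eq:ls}, the same proof applies to the DCA and to any other step size rule with these two properties.

\end{document}
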